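# Q-VITS: Variational Thompson Sampling with Optimal Regret for Every Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clavier, Huix and Durmus proved that VITS, a Thompson sampling (TS) algorithm built on Gaussian variational inference, has regret $\tilde O(d^{3/2}\sqrt T)$ in linear contextual bandits. Their theorem concerns a conjugate posterior, and the number of steps it needs per round is quadratic in a condition number. We propose Q-VITS, which keeps $O(\log T)$ Gaussian approximations of non-conjugate posteriors and makes one step on each per round. Let the noise have any log-concave density, unknown to the agent, with Hellinger modulus $\omega$. We prove the regret bound $\tilde O(d+\sqrt d\,T\,\omega(d/T))$, and a matching lower bound that holds even when the density is known. The rate is $d\sqrt T$ for Gaussian noise. For uniform or exponential noise it is $d^{3/2}$, with only logarithmic dependence on the horizon.

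## 1 Introduction

A bandit agent learns only about the arms it plays, so it must balance immediate reward against information. In a linear contextual bandit, the mean reward is an unknown linear function of a $d$-dimensional feature vector, and the available features change over the $T$ rounds. Optimistic algorithms handle this problem with confidence sets (Abbasi-Yadkori et al., 2011). TS instead plays the best arm for a parameter drawn from a posterior (Agrawal and Goyal, 2013).

Most posteriors have to be approximated, for instance by Langevin Monte Carlo (Xu et al., 2022) or variational inference (VI). Clavier, Huix and Durmus (2024) use VI over Gaussians with full covariance. Their Theorem 3.5 gives regret $\tilde O(d^{3/2}\sqrt T)$ with $\tilde O(\kappa_t^2)$ steps in round $t$. Here $\kappa_t$ is the condition number of the design matrix, which can be of order $t$.

In that theorem the exact posterior is already Gaussian, and VI only reproduces linear TS. A Gaussian likelihood also ignores the shape of the noise. This can be costly: the centre of a uniform law can be estimated at rate $1/n$, while least squares achieves $1/\sqrt n$. We show that Gaussian VI can recover this information without being told the shape.

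The **first contribution** is an algorithm, Quantile VITS (Q-VITS). It applies VI to quantile losses at dyadic levels. Every update has rank one, and no condition number appears.

The **second contribution** is a regret bound for every log-concave noise (Theorem 3.3). In the Gaussian model it removes a factor $\sqrt d$ from the bound of Clavier et al. Up to logarithms, it never exceeds the best variance-dependent rate, and it can be smaller by any power of $T$ up to $\sqrt T$.

The **last contribution** is a matching lower bound for each fixed density (Theorem 3.4). The two theorems determine, up to logarithms, the minimax regret for every log-concave noise when the number of arms is unrestricted.

**Related work.** The rate $\tilde O(d\sqrt T)$ is attained by OFUL (Abbasi-Yadkori et al., 2011), RandUCB (Vaswani et al., 2020) and Feel-Good TS (Zhang, 2022; Li et al., 2026). Gopalan (2026) obtains $O(d\sqrt T)$ by sampling on a fixed action set. Jin (2026) finds the optimal dependence on the number of adaptively chosen arms under Gaussian noise. For bounded noise of variance $\nu^2$, SAVE has regret $\tilde O(\nu d\sqrt T+d)$ (Zhao et al., 2023). Jaiswal et al. (2026) obtain $\tilde O(d^{3/2}\sqrt T)$ for tempered non-Gaussian posteriors. For a fixed noise law, all these worst-case bounds grow as $\sqrt T$.

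The Hellinger modulus is a classical benchmark in estimation (Donoho and Liu, 1991). Kao et al. (2024) and Compton and Valiant (2025) study adaptation to an unknown noise shape when estimating one location. Pensia et al. (2023) show that threshold tests preserve Hellinger distance up to a logarithm, which motivates Lemma A.2. For a known bounded support, set-membership estimators can converge at rate $1/n$ (Bai et al., 1998). We recall that they have been combined with optimism to obtain logarithmic regret, though we cannot give a verified reference, and we claim no priority for that effect. To our knowledge, the optimal rate in $(d,T)$ for each density and its attainment without knowing the density are new.

Several ingredients are borrowed:

- quantile working likelihoods (Yu and Moyeed, 2001) and the use of several levels (Zou and Yuan, 2008);
- recursive and one-step Gaussian VI (Lambert et al., 2022; Jones et al., 2024);
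- the quadratic potential of the online Newton method (Hazan et al., 2007);
- arm elimination and the grouping of rounds by dyadic width (Auer, 2002).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|z\|_A^2=z^\top Az$ and $\bar\tau=\min(\tau,1-\tau)$. The standard normal distribution function is $\Phi$ and its density is $\Phi'$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Thompson sampling for contextual bandits

**Contextual bandit.** In round $t\in[T]$ the agent sees a context $x_t$, which may depend on $\theta^\star$ and on the whole past. It picks $a_t$ from a set $\mathcal A(x_t)$ of at most $K<\infty$ arms and receives
$$r_t=\phi(x_t,a_t)^\top\theta^\star+\xi_t .$$
Its regret is
$$\mathrm{CRegret}=\sum_{t\le T}\Delta_t,\qquad \Delta_t=\max_{a\in\mathcal A(x_t)}\phi(x_t,a)^\top\theta^\star-\phi(x_t,a_t)^\top\theta^\star .$$

**Thompson sampling.** TS needs a posterior on a parameter that ranks the arms correctly. If $\xi_t$ has distribution function $F$, the $\tau$-quantile of the reward of arm $a$ is $z_t(a)^\top\vartheta^\tau$, where
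$$z_t(a)=(\phi(x_t,a),1),\qquad \vartheta^\tau=(\theta^\star,F^{-1}(\tau))\in\mathbb R^{d+1}.$$
The intercept is common to all arms, so every $\vartheta^\tau$ gives the right ranking. Put $z_t=z_t(a_t)$. To learn $\vartheta^\tau$ we use the working likelihood $\exp(-\eta_t\ell^\tau_t)$, with
$$\ell_t^\tau(\vartheta)=(r_t-z_t^\top\vartheta)\big(\tau-\mathbf 1\{r_t<z_t^\top\vartheta\}\big).$$

**Variational inference TS.** The Hessian of $\ell_t^\tau$ vanishes almost everywhere, so a Laplace approximation is of no use. The variational objective, however, is smooth. Let $\tilde q_t=\mathrm N(\mu_t,\Sigma_t)$ be the current approximation at level $\tau$, and set
$$\sigma_t=\|z_t\|_{\Sigma_t},\qquad y_t=(z_t^\top\mu_t-r_t)/\sigma_t .$$
As a function of the mean, $\int\ell_t^\tau\,\mathrm d\tilde q_t$ has gradient $(\Phi(y_t)-\tau)z_t$ and Hessian $\Phi'(y_t)z_tz_t^\top/\sigma_t$.

We take one natural-gradient step on the KL divergence to the density proportional to $\tilde q_t\exp(-\eta_t\ell_t^\tau)$. We choose $\eta_t=h_t/\sigma_t$ and damp the precision step by a logarithmic factor $2L$:
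$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\frac{h_t\Phi'(y_t)}{2L}\,\frac{z_tz_t^\top}{\sigma_t^2},\qquad
\mu_{t+1}=\mu_t-h_t\big(\Phi(y_t)-\tau\big)\frac{\Sigma_{t+1}z_t}{\sigma_t}. \tag{1}$$
Precision is thus gained mainly when the reward lands within about $\sigma_t$ of the predicted quantile.

**Presentation of Q-VITS-I.** We run (1) at each level in
$$\mathcal T=\{2^{-j},\,1-2^{-j}:j\in[J]\},\qquad J=\lceil\log_2(T/d)\rceil .$$
A superscript $\tau$ marks the component. The values of $L$, $\beta$, $h_t$ and the prior are given in Appendix A.2.

> **Algorithm 1 (Q-VITS).** In round $t$:
>
> 1. For each $\tau\in\mathcal T$ and each arm $a$, compute $m_t^\tau(a)=z_t(a)^\top\mu_t^\tau$ and $\sigma_t^\tau(a)=\|z_t(a)\|_{\Sigma_t^\tau}$.
> 2. Let $S_t$ be the set of arms $a$ such that, for all $\tau\in\mathcal T$ and all arms $a'$,
> $$m_t^\tau(a)+\beta\sigma_t^\tau(a)\ge m_t^\tau(a')-\beta\sigma_t^\tau(a'). \tag{2}$$
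> 3. Draw $\tau_t$ uniformly from $\mathcal T$, then draw $\tilde\vartheta_t\sim\mathrm N(\mu_t^{\tau_t},\beta^2\Sigma_t^{\tau_t})$.
> 4. Play $a_t\in\arg\max_{a\in S_t}z_t(a)^\top\tilde\vartheta_t$, or any arm if $S_t$ is empty.
> 5. Observe $r_t$ and update every component by (1).

**Presentation of Q-VITS-II.** The second version keeps only the part of the draw that concerns the most uncertain surviving arm. With $\tau=\tau_t$ and $\bar a\in\arg\max_{a\in S_t}\sigma_t^\tau(a)$, it uses
$$\tilde\vartheta_t=\mu_t^\tau+\beta Z_t\,\Sigma_t^\tau z_t(\bar a)/\sigma_t^\tau(\bar a),\qquad Z_t\sim\mathrm N(0,1).$$
As in RandUCB, the perturbation is driven by one scalar.

Both versions cost $O(Kd^2\log T)$ operations per round, since each covariance and its Cholesky factor change by a rank-one update.

## 3 Main results

### 3.1 Linear bandit

**Assumption 3.1 (Log-concave noise).** Each $\xi_t$ is independent of everything that precedes it, including $a_t$. The $\xi_t$ have a common log-concave density $f$, with mean zero and variance $\nu^2\le R^2$. The agent knows only the bound $R\ge1$.

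**Assumption 3.2.** $\|\theta^\star\|_2\le1$, and $\|\phi(x,a)\|_2\le 1$ for all $x,a$.

These assumptions include the well-specified Gaussian model of Clavier et al. Define
$$H(u)=\int\Big(\sqrt{f(w+u)}-\sqrt{f(w)}\Big)^2\mathrm dw,\qquad \omega(\epsilon)=\sup\{u\ge0:H(u)\le\epsilon\},$$
$$\mathcal R_f(d,T)=\min\Big\{T,\ d+\sqrt d\;T\,\omega(d/T)\Big\}.$$

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold. Let $T\ge2d$, $\delta\in(0,1)$ and $L=8\log(2RT/\delta)$. With probability at least $1-\delta$, Q-VITS-II satisfies*
$$\mathrm{CRegret}\le C\,L^{10}\,\mathcal R_f(d,T).$$
*Q-VITS-I satisfies the same bound multiplied by $\sqrt{\min\{d,\log(2K)\}}$.*

**Theorem 3.4.** *Let $f$ be any centred log-concave density and let $T\ge 2d$. Take the fixed feature set $\{\pm d^{-1/2}\}^d$. For every algorithm, even one that knows $f$, there is a $\theta^\star$ in the unit ball such that*
$$\mathbb E[\mathrm{CRegret}]\ge c\,\mathcal R_f(d,T)/\log(2T).$$

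The proofs are in Appendices A to C. Neither constant depends on $f$. By Lemma C.1, $\mathcal R_f(d,T)\le d+3\nu d\sqrt T$ for every $f$. Standard computations of $H$ give the following rates for centred noise of unit scale and $T\ge d^2$.

| Noise | Order of $\omega(\epsilon)$ | Minimax regret, up to logarithms |
|---|---|---|
| Gaussian, Laplace, logistic | $\sqrt\epsilon$ | $d\sqrt T$ |
| Gamma with fixed shape $p\in(1,2)$ | $\epsilon^{1/p}$ | $d^{1/2+1/p}\,T^{1-1/p}$ |
| Uniform, exponential | $\epsilon$ | $d^{3/2}$ |

Q-VITS-II attains every row with the same tuning.

**Comparison table.** The entries are proved guarantees, without logarithmic factors.

| Algorithm | Gaussian noise | Uniform noise | Approximate-inference steps per round |
|---|---|---|---|
| LinTS | $d^{3/2}\sqrt T$ | $d^{3/2}\sqrt T$ | none |
| OFUL | $d\sqrt T$ | $d\sqrt T$ | none |
| LMC-TS | $d^{3/2}\sqrt T$ | $d^{3/2}\sqrt T$ | $\kappa_t$ |
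| VITS-I | $d^{3/2}\sqrt T$ | $d^{3/2}\sqrt T$ | $\kappa_t^2$ |
| Q-VITS-I | $d^{3/2}\sqrt T$ | $d^2$ | one per component |
| **Q-VITS-II** | $d\sqrt T$ | $d^{3/2}$ | one per component |

### 3.2 Noise that depends on the arm

The proof of Clavier et al. uses only conditional sub-Gaussianity, which lets the noise law vary with the arm. Theorem 3.3 does not allow this. The next proposition shows that an algorithm cannot attain our rates and also keep regret $\tilde O(\sqrt T)$ on that wider class.

**Proposition 3.5.** *Let $d=1$, with features $0$ and $1$, and let $1\le B\le\sqrt T/20$. Suppose an algorithm has expected regret at most $B$ for all $|\theta^\star|\le1$ under noise uniform on $[-1,1]$. Then its expected regret is at least $T/(200B)$ on some instance with centred, arm-dependent noise bounded by $2$.*

If only sub-Gaussianity is assumed, one can use the sampling rule of Q-VITS-II with the squared loss. One step per round then gives the known optimal rate $\tilde O(d\sqrt T)$; see the end of Appendix A.1.

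## 4 Conclusion and perspectives

Gaussian VI on quantile losses attains the minimax regret of every log-concave noise, up to logarithms, without knowing the noise and regardless of conditioning.

The result has limits. It concerns a new algorithm and does not sharpen the analysis of VITS-I itself. Optimality is over unrestricted numbers of arms, and with few arms a better dependence on $d$ is known for Gaussian noise (Jin, 2026). The constants and the power of $L$ were chosen to keep the proof short, and we report no experiments. Nonlinear mean rewards remain open.

## A Proof of the regret bound

### A.1 Proof of Theorem 3.3

We first derive the theorem from the lemmas proved below. Let $\mathcal F_{t-1}$ contain everything up to and including $x_t$. Let $I(p)=f(F^{-1}(p))$ for $p\in(0,1)$. For $j\ge1$ put
$$\mathcal T_j=\{2^{-i},1-2^{-i}:i\in[j]\},\qquad s_j=\min_{\tau\in\mathcal T_j}\frac{\sqrt{2^{-j}\bar\tau}}{I(\tau)},\qquad u_j=2s_j+\frac1T,$$
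and let $\tau(j)$ attain the minimum. One may think of $s_j$ as the standard error of the best sample quantile of $2^j$ observations. Set
$$W_t=\min_{\tau\in\mathcal T}\max_{a\in S_t}\sigma_t^\tau(a),$$
with $W_t=0$ if $S_t$ is empty. Let $\Gamma=4$ for Q-VITS-II, and $\Gamma=1+\min\{10\sqrt{d+1},\sqrt{2\log(100K)}\}$ for Q-VITS-I.

Let $\mathrm E$ be the event that the conclusion of Lemma B.1 holds for every $\tau\in\mathcal T$.

**1. The regret of one round.** On $\mathrm E$, Cauchy–Schwarz gives
$$|m_t^\tau(a)-z_t(a)^\top\vartheta^\tau|\le\beta\sigma_t^\tau(a)\qquad\text{for all }t,\tau,a.$$
An optimal arm $a_t^\star$ maximises $z_t(a)^\top\vartheta^\tau$ for every $\tau$, so it belongs to $S_t$. Applying (2) with $a=a_t$ and $a'=a_t^\star$ gives
$$\Delta_t=(z_t(a_t^\star)-z_t)^\top\vartheta^\tau\le2\beta\big(\sigma_t^\tau(a_t^\star)+\sigma_t^\tau(a_t)\big)$$
for every $\tau$. Hence $\Delta_t\le4\beta W_t$. We also always have $\Delta_t\le2$.

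**2. Counting the uncertain rounds.** Fix $j\in[J]$ and let $B_t=\mathbf 1\{\sigma_t^{\tau(j)}(a_t)\ge u_j\}$. By Lemma B.2 and $|\mathcal T|\le L$,
$$\mathbb E[B_t\mid\mathcal F_{t-1}]\ge\mathbf 1\{W_t\ge\Gamma u_j\}/(100L).$$
On $\mathrm E$, Lemma A.1 gives $\sum_tB_t\le CdL^62^j$. By Lemma B.3, outside a further event of probability $e^{-L}$,
$$\#\{t:W_t\ge\Gamma u_j\}\le CdL^72^j. \tag{3}$$
The total failure probability over all $\tau$ and $j$ is at most $2Le^{-L}\le\delta$.

**3. Conclusion.** Assign round $t$ to the smallest $j\in[J]$ with $W_t\ge\Gamma u_j$, or to class $J+1$ if there is none. Class $j$ contains at most $CdL^72^j$ rounds. This follows from (3) for $j\le J$, and from $T\le d2^J$ for $j=J+1$.

A round in class $1$ costs at most $2$. A round in class $j+1$ costs at most $4\beta\Gamma(2s_j+1/T)$. Therefore
$$\mathrm{CRegret}\le CdL^7+4\beta\Gamma+C\beta\Gamma dL^7\sum_{j=1}^J2^js_j .$$
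By Lemma A.2 and $J\le L$, the sum is at most $4L^2(T/d)\,\omega(d/T)$. Since $\beta=15L\sqrt d$,
$$\mathrm{CRegret}\le C\,\Gamma L^{10}\big(d+\sqrt d\,T\omega(d/T)\big).$$
Together with $\mathrm{CRegret}\le 2T$, this proves the theorem. ∎

**The squared-loss variant of Section 3.2.** Use a single component, with $\Sigma_t^{-1}=2\,\mathrm{Id}+\sum_{s<t}z_sz_s^\top$ and $\mu_t=\Sigma_t\sum_{s<t}r_sz_s$. This is one undamped step per round on the squared loss. Take for $\beta=\tilde O(\sqrt d)$ the confidence radius of Abbasi-Yadkori et al. (2011, Theorem 2) for the parameter $(\theta^\star,0)$.

Step 1 still gives $\Delta_t\le4\beta W_t$. Lemmas B.2 and B.3, with $B_t=\sigma_t\le1$, give $\sum_tW_t\le C(\sum_t\sigma_t+L)$ with high probability. The elliptical potential lemma bounds this by $\tilde O(\sqrt{dT})$.

### A.2 Hyperparameters choice and values

We take
$$L=8\log(2RT/\delta),\qquad\beta=15L\sqrt d,\qquad\mu_1=0,\qquad\Sigma_1=3R^2T\,\mathrm{Id}.$$
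Since $T\ge2$, we have $L\ge11$. Moreover $|\mathcal T|\le2J\le L$, and $\bar\tau\ge1/(2T)$ for all $\tau\in\mathcal T$.

Each component has its own step sizes. Call round $t$ *active* if $\sigma_t\ge1/T$, and set $h_t=0$ otherwise. Group the active rounds into *cells* according to the value of $\lfloor\log_2\sigma_t\rfloor$. If $t$ is the $n$-th round of its cell, set
$$h_t=\min\Big\{\frac1{520L},\ \sqrt{\frac{d}{L\bar\tau n}}\Big\}.$$

These choices imply three deterministic bounds:
$$\|\mu_1-\vartheta^\tau\|^2_{\Sigma_1^{-1}}\le1,\qquad \sum_{t\le T} h_t^2\bar\tau\le dL,\qquad\sum_{t\le T} h_t\Phi'(y_t)\le4dL^2. \tag{4}$$

For the first, Chebyshev's inequality gives $F^{-1}(\tau)^2\le R^2/\bar\tau\le2R^2T$.

For the second, $\sigma_t^2\le6R^2T$, so there are at most $L$ cells. Each contributes at most $(d/L)(1+\log T)\le d$.

For the third, let $c_t=h_t\Phi'(y_t)/(2L)\in[0,1]$. Update (1) multiplies $\det\Sigma_t^{-1}$ by $1+c_t$. Only active rounds change $\Sigma_t$, so $\Sigma_{T+1}^{-1}\preceq\Sigma_1^{-1}+2T^3\,\mathrm{Id}$. Hence
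$$\sum_tc_t\le2\sum_t\log(1+c_t)\le2(d+1)\log(1+6R^2T^4)\le2dL .$$

### A.3 Useful definitions

Fix $\tau\in\mathcal T$ and let $b=F^{-1}(\tau)$. Write $\mathbb E_t$ for expectation given everything that precedes $\xi_t$. Define
$$v_t=\frac{z_t^\top(\mu_t-\vartheta^\tau)}{\sigma_t},\qquad X_t=\frac{\xi_t-b}{\sigma_t},\qquad G_t(u)=F(b+\sigma_tu)-\tau .$$
Then $y_t=v_t-X_t$, and $X_t$ has conditional density $G_t'$. With $Z$ an independent standard normal variable, put
$$Y_t=v_t+Z,\qquad M_t=\mathbb E_t[Y_tG_t(Y_t)],\qquad\psi_t=\mathbb E_t[\Phi'(y_t)].$$
Since $G_t$ is nondecreasing and vanishes at $0$, we have $M_t\ge0$. This quantity measures the progress made in round $t$.

### A.4 Main lemmas

**Lemma A.1 (Few rounds are wide).** *On $\mathrm E$, for every $j\in[J]$, at most $CdL^62^j$ rounds satisfy $\sigma_t^{\tau(j)}(a_t)\ge u_j$.*

*Proof.* Let $\tau=\tau(j)$ and $\epsilon=2^{-j}\le\bar\tau$. Each such round is active, and all rounds of its cell have $\sigma_t\ge s_j$. By Lemma A.4(iv), every round of that cell satisfies
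$$M_t\ge\tfrac18\min\{\bar\tau,I(\tau)s_j\}=\tfrac18\sqrt{\bar\tau\epsilon}.$$
If the cell has $n$ rounds, each has $h_t\ge\min\{1/(520L),\sqrt{d/(L\bar\tau n)}\}$. Lemma B.1 gives $\sum_th_tM_t\le2\beta^2$, so
$$\min\Big\{\frac{n\epsilon}{520L},\ \sqrt{\frac{nd\epsilon}{L}}\Big\}\le16\beta^2=3600\,dL^2 .$$
Thus $n\le CdL^5/\epsilon$. There are at most $L$ cells. ∎

**Lemma A.2 (Dyadic quantiles attain the modulus).** *For $j\in[J]$, we have $2^js_j\le4L(T/d)\,\omega(d/T)$.*

*Proof.* We first show that
$$2^js_j\le2\cdot2^ks_k\qquad\text{for }j\le k. \tag{5}$$
Let $\tau=\tau(k)$, so that $2^ks_k=\sqrt{2^k\bar\tau}/I(\tau)\ge1/I(\tau)$. If $\tau\in\mathcal T_j$, then $2^js_j\le\sqrt{2^j\bar\tau}/I(\tau)\le 2^ks_k$. Otherwise we may assume by reflection that $\tau<2^{-j}$. Lemma A.3(i) gives $I(2^{-j})\ge I(\tau)/2$. Hence $2^js_j\le1/I(2^{-j})\le2/I(\tau)$, which proves (5).

Next fix $k\ge1$, and write $\epsilon=2^{-k}$ and $s=s_k$. We claim that
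$$H(s)\le\epsilon\big(7+\log(1/\epsilon)\big). \tag{6}$$
By definition, $I(\tau)\le\sqrt{\bar\tau\epsilon}/s$ on $\mathcal T_k$. For $p\in[\epsilon,1/2]$, choose $\tau=2^{-i}$ with $\tau\le p<2\tau$. Then $I(p)\le(p/\tau)I(\tau)\le\sqrt{2p\epsilon}/s$. By reflection and Lemma A.3(i),
$$I'(p)^2\le\frac{I(p)^2}{\bar p^2}\le\frac{2\epsilon}{s^2\bar p}\qquad\text{for almost every }p\in[\epsilon,1-\epsilon].$$

Let $\alpha_-=F^{-1}(\epsilon)$ and $\alpha_+=F^{-1}(1-\epsilon)$. By Cauchy–Schwarz, the range $\alpha_-\le w\le\alpha_+-s$ contributes to $H(s)$ at most
$$s^2\int_{\alpha_-}^{\alpha_+}\frac{f'^2}{4f}=\frac{s^2}4\int_\epsilon^{1-\epsilon}I'(p)^2\,\mathrm dp\le\epsilon\log\frac1{2\epsilon}.$$

The range $w<\alpha_-$ contributes at most $F(\alpha_-)+F(\alpha_-+s)$. For $p\ge\epsilon$ we have $I(p)\le(p/\epsilon)I(\epsilon)\le p/s$. Hence $(\log F)'\le1/s$ to the right of $\alpha_-$, and $F(\alpha_-+s)\le e\epsilon$. This range therefore contributes at most $(1+e)\epsilon$. By reflection, so does the range $w>\alpha_+-s$. Since $2+2e-\log2<7$, we obtain (6).

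Finally choose $k$ with $LT/d\le2^k<2LT/d$, so that $k\ge J$. Because $L\ge11$,
$$7+\log2^k\le7+\log L+L/8\le L.$$
By (6), $H(s_k)\le d/T$, so $s_k\le\omega(d/T)$. Now apply (5). ∎

### A.5 Technical lemmas

**Lemma A.3 (Shape of a log-concave density).** *Let $\tau\in(0,1)$ and $b=F^{-1}(\tau)$.*

*(i) The ratio $I(p)/p$ is nonincreasing and $I(p)/(1-p)$ is nondecreasing. Consequently $I(p)\ge\bar p\,\|f\|_\infty$, and $|I'(p)|\le I(p)/\bar p$ almost everywhere.*

*(ii) For all $u$, $\ |u|f(b+u)\le2\log(1/\bar\tau)\,|F(b+u)-\tau|$.*

*(iii) For all $u$, $\ |F(b+u)-\tau|\ge\frac12\min\{\bar\tau,I(\tau)|u|\}$.*

*Proof.* Take $f=e^{-V}$ on the interior of its support, with $V$ convex, and $f=0$ elsewhere. Then $I'(p)=-V'(F^{-1}(p))$ is nonincreasing. So $I$ is positive and concave on $(0,1)$, which gives the two monotonicity statements. Comparing $I(p)$ with values on either side of $p$ gives the lower bound on $I(p)$. Differentiating the two ratios gives the bound on $I'$.

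For (ii), log-concavity and (i) give, for $s\in[0,1]$,
$$f(b+su)\ge f(b)^{1-s}f(b+u)^s\ge\bar\tau^{1-s}f(b+u).$$
Integrate over $s$, using $\int_0^1\bar\tau^{1-s}\,\mathrm ds=(1-\bar\tau)/\log(1/\bar\tau)$ and $1-\bar\tau\ge1/2$.

For (iii), part (i) gives $I(p)\ge I(\tau)/2$ whenever $|p-\tau|\le\bar\tau/2$. So either $|F(b+u)-\tau|\ge\bar\tau/2$, or $f\ge I(\tau)/2$ on the whole segment from $b$ to $b+u$. ∎

**Lemma A.4 (Moments of one variational step).** *In every round:*

*(i) $v_t\,\mathbb E_t[\Phi(y_t)-\tau]=M_t-\psi_t$;*

*(ii) $v_t^2\psi_t/(2L)\le M_t+\psi_t+1/T$;*

*(iii) $\mathbb E_t[(\Phi(y_t)-\tau)^2]\le2(\bar\tau+M_t+4\psi_t)$;*

*(iv) $M_t\ge\frac18\min\{\bar\tau,I(\tau)\sigma_t\}$.*

Part (ii) is the key estimate. It charges any precision gained around a wrong prediction to the progress $M_t$, however large the standardised error $v_t$ is.

*Proof.* We drop the index $t$. By Fubini's theorem, $\mathbb E[\Phi(y)-\tau]=\mathbb E[G(Y)]$ and $\psi=\mathbb E[G'(Y)]$.

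(i) The function $G$ is Lipschitz, so Gaussian integration by parts gives $\mathbb E[ZG(Y)]=\psi$. Hence $M=v\,\mathbb E[G(Y)]+\psi$.

(ii) We have $v^2\le2Y^2+2Z^2$. Lemma A.3(ii) and $2\log(1/\bar\tau)\le L$ give $u^2G'(u)\le L\,uG(u)$, so $\mathbb E[Y^2G'(Y)]\le LM$. Next, $u^2\Phi'(u)\le e^{-u^2/4}$ for all $u$. Splitting according to whether $y^2\le L$,
$$\mathbb E[Z^2G'(Y)]=\mathbb E[y^2\Phi'(y)]\le L\psi+e^{-L/4}\le L\psi+1/T .$$
Thus $v^2\psi\le2LM+2L\psi+2/T$.

(iii) Let $\zeta=\Phi(y)-\mathbf 1\{X\le0\}$. Averaging over $Z$ alone, define
$$m=\mathbb E_Z\big[Y(\mathbf 1\{X\le Y\}-\mathbf 1\{X\le0\})\big]=v\zeta+\Phi'(y).$$
The integrand is nonnegative, so $m\ge0$. Also $\mathbb E[m]=M$.

We claim that $|\zeta|\le m+4\Phi'(y)$. If $|v|\ge1$, then $|\zeta|\le|v\zeta|\le m+\Phi'(y)$. If $|v|<1$, then either $X>0$ and $|\zeta|=\Phi(y)$ with $y<1$, or $X\le0$ and $|\zeta|=\Phi(-y)$ with $-y<1$. The ratio $\Phi/\Phi'$ is increasing and is below $4$ at $1$, which proves the claim.

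Since $|\zeta|\le1$, we have $(\Phi(y)-\tau)^2\le2|\zeta|+2(\mathbf 1\{X\le0\}-\tau)^2$. Take expectations and use $\tau(1-\tau)\le\bar\tau$.

(iv) We have $\mathbb P(|Y|\ge1)\ge\mathbb P(|Z|\ge1)>1/4$. On this event, Lemma A.3(iii) gives $YG(Y)\ge\frac12\min\{\bar\tau,I(\tau)\sigma\}$. ∎

## B Concentration and anti-concentration

**Lemma B.1 (Concentration).** *Fix $\tau\in\mathcal T$ and let $Q_t=\|\mu_t-\vartheta^\tau\|^2_{\Sigma_t^{-1}}$. With probability at least $1-e^{-L}$,*
$$Q_{t+1}+\tfrac12\sum_{s\le t}h_sM_s\le\beta^2\qquad\text{for all }0\le t\le T.$$

*Proof.* Let $g_t=h_t(\Phi(y_t)-\tau)$ and $c_t=h_t\Phi'(y_t)/(2L)$. Expanding the square with (1) gives
$$Q_{t+1}=Q_t+c_tv_t^2-2g_tv_t+\frac{g_t^2}{1+c_t}\le Q_t+D_t+6h_t\Phi'(y_t), \tag{7}$$
where
$$D_t=c_tv_t^2-2g_tv_t+g_t^2-6h_t\Phi'(y_t).$$

Put $\lambda=4L/\beta^2\le1$. Suppose that $Q_t\le\beta^2$, so that $|v_t|\le\beta$ by Cauchy–Schwarz. Since $c_t\le h_t/(2L)$ and $|g_t|\le h_t\le1/(520L)$, we have $\lambda D_t\le4h_t\le1$ and
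$$\begin{aligned}
\lambda D_t^2&\le4\lambda\big(c_t^2v_t^4+4g_t^2v_t^2+g_t^4+36h_t^2\Phi'(y_t)^2\big)\\
&\le\tfrac14c_tv_t^2+(64L+1)g_t^2+h_t\Phi'(y_t).
\end{aligned}$$
Consequently
$$D_t+\lambda D_t^2\le\tfrac54c_tv_t^2-2g_tv_t+65Lg_t^2-5h_t\Phi'(y_t).$$
Lemma A.4(i)–(iii) and $130Lh_t\le1/4$ now yield
$$\begin{aligned}
\mathbb E_t[D_t+\lambda D_t^2]&\le\tfrac54h_t(M_t+\psi_t+1/T)-2h_t(M_t-\psi_t)\\
&\quad+130Lh_t^2\bar\tau+\tfrac14h_t(M_t+4\psi_t)-5h_t\psi_t\\
&\le-\tfrac12h_tM_t+130Lh_t^2\bar\tau+1/T=:A_t .
\end{aligned}$$

Let $\chi_t=\mathbf 1\{Q_s\le\beta^2\text{ for all }s\le t\}$. Both $\chi_t$ and $A_t$ are determined before $\xi_t$ is drawn. Because $e^u\le1+u+u^2$ for $u\le1$, the process
$$\exp\Big(\lambda\sum_{s\le t}\chi_s(D_s-A_s)\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$,
$$\sum_{s\le t}\chi_s(D_s-A_s)\le L/\lambda=\beta^2/4\qquad\text{for all }t\le T.$$

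On this event we argue by induction, starting from $Q_1\le1$. If $\chi_t=1$, then summing (7) and using (4) gives
$$Q_{t+1}+\tfrac12\sum_{s\le t}h_sM_s\le1+24dL^2+130dL^2+1+\beta^2/4\le225\,dL^2=\beta^2 .$$
In particular $\chi_{t+1}=1$. ∎

**Lemma B.2 (Anti-concentration).** *For every $\tau\in\mathcal T$ and $t\in[T]$,*
$$\mathbb P\big(\sigma_t^\tau(a_t)\ge W_t/\Gamma\mid\mathcal F_{t-1}\big)\ge\frac1{100|\mathcal T|}.$$

*Proof.* We may assume that $S_t$ is nonempty. Condition on $\tau_t=\tau$, which has probability $1/|\mathcal T|$, and drop the indices $t,\tau$. Let $\bar a$ maximise $\sigma(a)$ over $S_t$. Define $Z_a$ by
$$z(a)^\top\tilde\vartheta=m(a)+\beta\sigma(a)Z_a.$$
In both versions $Z_{\bar a}$ is standard normal. The event $\{Z_{\bar a}\ge2,\ \max_aZ_a\le\Gamma-1\}$ has probability at least $1/100$:

- In Q-VITS-II, $|Z_a|\le|Z_{\bar a}|$ by Cauchy–Schwarz, and $\mathbb P(2\le Z_{\bar a}\le3)>0.02$.
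- In Q-VITS-I, every $Z_a$ is standard normal, and $\max_aZ_a$ is at most the norm of a standard normal vector in $\mathbb R^{d+1}$. Markov's inequality or a union bound gives $\mathbb P(\max_aZ_a>\Gamma-1)\le0.01$, while $\mathbb P(Z_{\bar a}\ge2)>0.02$.

On this event, the choice of $a_t$ and then (2) give
$$m(a_t)+(\Gamma-1)\beta\sigma(a_t)\ge m(\bar a)+2\beta\sigma(\bar a)\ge m(a_t)-\beta\sigma(a_t)+\beta\sigma(\bar a).$$
Hence $\Gamma\sigma(a_t)\ge\sigma(\bar a)\ge W_t$. ∎

**Lemma B.3 (Auxiliary).** *Let $B_t\in[0,1]$ be $\mathcal F_t$-measurable. With probability at least $1-e^{-L}$,*
$$\sum_{t\le T}\mathbb E[B_t\mid\mathcal F_{t-1}]\le2\sum_{t\le T}B_t+2L.$$

*Proof.* Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\frac12\mathbb E[B_s\mid\mathcal F_{s-1}]-B_s)$ is a supermartingale. Apply Markov's inequality. ∎

## C Proof of the lower bounds

We use four published facts.

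- **Prékopa's theorem.** A marginal of a log-concave function is log-concave.
- **Brascamp and Lieb (1976).** A density proportional to $e^{-\|\theta\|^2/(2\rho^2)}$ times a log-concave function has covariance at most $\rho^2\,\mathrm{Id}$.
- **Birgé and Massart (1998).** If two densities satisfy $p\le Aq$, then $\mathrm{KL}(p\,|\,q)\le(2+\log A)\int(\sqrt p-\sqrt q)^2$.
- **Russo and Zou (2016).** If each variable of a finite family $(U_a)$ is centred and sub-Gaussian with variance proxy $\rho^2$, then any random index $A$ satisfies $\mathbb E[U_A]\le\rho\sqrt{2\,\mathrm{MI}(A;U)}$. Here MI denotes mutual information.

**Lemma C.1 (Properties of $H$).** *Let $\epsilon\in(0,1/2]$, $\rho>0$ and $k\ge1$.*

*(i) $H$ is even and nondecreasing on $[0,\infty)$, and $H(u)\le(1+|u|/\rho)^2H(\rho)$.*

*(ii) $H(\omega(\epsilon)/k)\le2\epsilon/k$.*

*(iii) If $H(\rho)<1/16$, then $\rho\|f\|_\infty\le1$.*

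*(iv) $\omega(\epsilon)\le\nu\sqrt{8\epsilon}$.*

*Proof.* By Prékopa's theorem, $1-H(u)/2=\int\sqrt{f(w)f(w+u)}\,\mathrm dw$ is log-concave in $u$. So $\Psi=-\log(1-H/2)$ is even and convex, with $\Psi(0)=0$. This gives the monotonicity in (i). The triangle inequality shows that $\sqrt H$ is subadditive, which gives the rest of (i).

For (ii), let $u=\omega(\epsilon)$. By continuity $H(u)\le\epsilon$, so $\Psi(u)\le\epsilon$. Then $H(u/k)\le2\Psi(u/k)\le2\epsilon/k$.

For (iii), the total variation distance between $f$ and its shift by $\rho$ is at most $\sqrt{H(\rho)}<1/4$. By Lemma A.3 with $\tau=1/2$, it is at least $\frac14\min\{1,\rho\|f\|_\infty\}$.

For (iv), write $u=\int(w-u/2)(f(w-u)-f(w))\,\mathrm dw$. Cauchy–Schwarz gives $u^2\le H(u)(4\nu^2+u^2)$. If $H(u)\le\epsilon\le1/2$, then $u^2\le8\nu^2\epsilon$. ∎

### C.1 Proof of Theorem 3.4

We bound the average regret under two priors, so we may assume that the algorithm is deterministic. Write $\phi_t$ for the feature vector it plays.

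**1. The first prior.** Let $c_0=10^{-4}$ and
$$\gamma=\frac{c_0\,d}{T\log(2T)},\qquad\rho=\min\Big\{\frac1{\sqrt d},\ \frac{c_0\,\omega(d/T)}{2\log(2T)}\Big\}.$$
By Lemma C.1, $H(\rho)\le\gamma<1/16$ and $\rho\|f\|_\infty\le1$.

Draw the coordinates of $\theta^\star$ independently from $\mathrm N(0,\rho^2)$ conditioned on $[-\rho,\rho]$. Then $\|\theta^\star\|_2\le\rho\sqrt d\le1$. The expected optimal reward is
$$\frac{\mathbb E\|\theta^\star\|_1}{\sqrt d}=\rho\sqrt d\;\frac{\Phi'(0)-\Phi'(1)}{\Phi(1)-1/2}\ge0.45\,\rho\sqrt d .$$

**2. Information in one reward.** Condition on $r_1,\dots,r_{t-1}$. Let $U$ be $\phi_t^\top\theta^\star$ minus its conditional mean, so that $|U|\le2\rho\sqrt d$. The likelihood is log-concave in $\theta^\star$, so the Brascamp–Lieb inequality gives $\mathbb E[U^2]\le\rho^2$, however the arms were chosen.

Let $\bar f(w)=\sup_{|u|\le2\rho\sqrt d}f(w-u)$. Since $f$ is unimodal,
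$$\textstyle\int\bar f\le1+4\rho\sqrt d\,\|f\|_\infty\le5\sqrt d.$$
Put $q=(1-\gamma)f+\gamma\bar f/\!\int\bar f$. Then $f(\cdot-U)\le(5\sqrt d/\gamma)\,q$. By convexity of the squared Hellinger distance and Lemma C.1(i),
$$\mathbb E\int\big(\sqrt{f(\cdot-U)}-\sqrt q\big)^2\le\mathbb E[H(U)]+2\gamma\le6\gamma .$$
The conditional mutual information between $\theta^\star$ and $r_t$ is at most $\mathbb E\,\mathrm{KL}(f(\cdot-U)\,|\,q)$. By the Birgé–Massart inequality, this is at most $6\gamma(2+\log(5\sqrt d/\gamma))$.

**3. From information to regret.** By the chain rule,
$$\mathrm{MI}(\theta^\star;r_1,\dots,r_T)\le6T\gamma\Big(2+\log\frac{5\sqrt d}\gamma\Big)\le6c_0d\Big(4+\log\frac5{c_0}\Big)\le\frac d{50}.$$
For each fixed arm $\phi$, Hoeffding's lemma shows that $\phi^\top\theta^\star$ is centred and sub-Gaussian with variance proxy $\rho^2$. The Russo–Zou inequality and data processing give $\mathbb E[\phi_t^\top\theta^\star]\le0.2\,\rho\sqrt d$. The average regret is therefore at least
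$$\frac{T\rho\sqrt d}4=\frac14\min\Big\{T,\ \frac{c_0\sqrt d\,T\omega(d/T)}{2\log(2T)}\Big\}.$$

**4. The additive term.** Now draw $\theta^\star$ uniformly from the unit sphere, and reveal each $\phi_s^\top\theta^\star$ exactly after round $s$. Let $\Pi_t$ be the projection onto a $(t-1)$-dimensional space containing $\phi_1,\dots,\phi_{t-1}$. We build these spaces one direction at a time, revealing an extra coordinate of $\theta^\star$ whenever an arm adds no new direction.

Given the past, $\theta^\star-\Pi_t\theta^\star$ is rotation invariant in the orthogonal complement. By induction, $\mathbb E\|\Pi_t\theta^\star\|^2=(t-1)/d$, and so $\mathbb E[\phi_t^\top\theta^\star]\le\sqrt{(t-1)/d}$.

The expected optimal reward is $\mathbb E\|\theta^\star\|_1/\sqrt d\ge\sqrt{2/\pi}$. Each round with $t-1\le d/4$ therefore costs at least $1/4$, and the average regret is at least $d/16$.

The larger of the bounds in Steps 3 and 4 proves the theorem. ∎

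### C.2 Proof of Proposition 3.5

Let $\Delta=1/(100B)$, and let $N$ be the number of plays of the arm with feature $1$. The first instance has $\theta^\star=-\Delta$ and uniform noise. By hypothesis, $\mathbb E_1[N]\le B/\Delta\le T/4$.

In the second instance, the arm with feature $0$ is unchanged. The other arm pays $-\Delta+\zeta$, where $\zeta$ has density $(1+6\Delta w)/2$ on $[-1,1]$. Its mean reward is $\Delta$, so this is a linear instance with $\theta^\star=\Delta$ and centred noise bounded by $2$.

The KL divergence from the first instance to the second, for one play of that arm, is
$$-\tfrac12\int_0^1\log(1-36\Delta^2w^2)\,\mathrm dw\le12\Delta^2 .$$
The divergence between the two trajectory laws is thus at most $12\Delta^2\,\mathbb E_1[N]\le0.12$. By Pinsker's inequality, their total variation distance is below $1/4$. Hence $\mathbb E_2[N]\le T/2$, and the expected regret on the second instance is at least $\Delta T/2=T/(200B)$. ∎
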